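# Infima of Term Partitions and the Parallel Complexity of Unification

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalizations of a clause correspond to its term partitions. Their infimum is found by unification, which is P-complete. We show that the parallel time of unification is governed by log N, where N is the size of the most general common instance written without sharing. This holds for all N, up to exponential. For unifiable terms of size n, one deterministic algorithm uses work n·polylog n and time (1+log N)·polylog n. Another uses polynomially many processors of an owner-write PRAM and time O(log n + log N). Conversely, every computation of such a PRAM in time T reduces to unification with N = 2^{O(T)}, provided that T is logspace computable and lies between logarithmic and polynomial. In particular, unification with a size bound given in unary is LogDCFL-complete.

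## 1 Introduction

Two generalizations of a clause have a supremum and an infimum ([14],[16]). For example, let C=P(g(a,a),g(a,a),a), C₁=P(u,u,v) and C₂=P(g(x,y),g(y,z),z). The infimum of C₁ and C₂ is P(g(x,x),g(x,x),x). It can be read off from C, because the variables u, y and z together connect all five occurrences of a. Nienhuys-Cheng [12] describes generalizations as partitions of the term occurrences of C, in order to make generalization in inverse resolution efficient. She constructs minimal generalizations and suprema on these occurrences, but not infima.

The infimum is the difficult operation. Suprema and matchings of terms given as trees can be computed in polylogarithmic time with optimal work [4]. Unification takes linear sequential time [13], but it is P-complete ([5],[6]) and is usually regarded as inherently sequential. Polylogarithmic time is known under syntactic restrictions: for matching ([5],[6]), for monadic terms [1], and for a fixed number of repeated variables [9]. The general algorithm of [20] still takes time at least proportional to the number of vertices of the input.

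Term partitions suggest another approach.

- If a common instance C is given, the infimum is a connectivity problem on the occurrences in C.
- If C is not given, the same kind of graph can be explored without constructing it. Its relevant components are small as long as no term has many occurrences, that is, as long as the blocks are small.
- When the terms with few occurrences are removed, the occurrence counts of all remaining terms drop by a corresponding factor.

Let n be the size of the input and N the size of the most general common instance. Our main results are the following.

1) Unifiable terms can be unified in time O(log n + log N) by an owner-write PRAM whose number of processors is polynomial in n alone (theorem 2).
2) Every computation of such a PRAM in time T reduces to unification with N=2^{O(T)} (theorem 3). Here T is logspace computable, at least logarithmic and at most polynomial. So unification with a size bound is complete for LogDCFL and for each higher level of the owner-write hierarchy, whose union is NC (corollary 1).
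3) Unification can be done deterministically with work n(log n)^{O(1)}, and on unifiable terms in time (1+log N)(log n)^{O(1)} (theorem 4). Thus one algorithm is within polylogarithmic factors of both the sequential work of [13] and the time in 1).

The time bounds concern unifiable inputs, or inputs that come with a size bound. The converse 2) is a completeness result, not an unconditional lower bound. The published results used in the proofs are stated in sections 2 and 3.

## 2 Term Graphs and Occurrences

As in [12], a clause is a sequence of literals. We treat connectives and predicates as function symbols, so it suffices to speak of terms. Constants are function symbols without arguments. A *position* is a word of positive integers, ε is the empty word, and t[p] is the subterm of t at p. The *size* of a term is its number of positions. Logarithms have base 2.

### 2.1 Unification on graphs

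The input consists of two terms s and t, given as strings or as directed acyclic graphs (dags). Let n≥2 be their total number of vertices and edges. If θ is a most general unifier, then sθ is the *most general common instance* (*mgi*). Its size is at most 2ⁿ. We call s and t *unifiable within N* if the mgi exists and has size at most N. To *unify* means to decide unifiability and, in the positive case, to give θ and sθ as dags.

**Definition.** A *graph* G consists of finitely many vertices and a finite set of edges (u,i,v), with tail u, label i and head v. An equivalence on its vertices is *closed* if, whenever (u,i,v) and (u′,i,v′) are edges and u, u′ are equivalent, so are v, v′. The least closed equivalence is denoted by ≡, and the class of v by [v]. The quotient of G by ≡ is denoted by G\*.

Notice that G\* has at most one edge with a given tail and label.

The graph G(s,t) has an edge with label i from each vertex of s and t to its i-th argument. There is one vertex for each variable, and the two roots are identified. We use the following criterion [13].

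*The terms s and t are unifiable iff G(s,t)\* is acyclic and no class contains two different function symbols. In that case G(s,t)\* is a dag for the mgi, and θ sends each variable to the term at its class.*

**Definition.** Let G\* be acyclic. A *source* is a vertex without incoming edges. For a class c, let occ(c) be the number of paths in G\* from a source to c. Paths of length zero are counted. Let m(G) be the largest value of occ.

For unifiable s and t the only source is the root class, and the paths from it are the positions of the mgi. So N is the sum of all occ(c), and m(G(s,t))≤N. If c stands for a variable of the mgi, then occ(c) is the size of the block of that variable.

### 2.2 Removing classes

Both of our algorithms remove finished classes from the top, as in [13], but many at a time.

**Definition.** A set P of vertices of G is *removable* if:

1) P contains all predecessors of its elements, and contains no cycle;
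2) every edge with head in P is the only edge with its tail and label.

To *remove* P, identify v and v′ whenever (u,i,v) and (u,i,v′) are edges with u∈P, and then delete P.

**Lemma 1.**

(*a*) Identifying equivalent vertices of G does not change G\*.

(*b*) Let G′ arise from G by removing a removable set P. Then every vertex of P is a class by itself, and G′\*=G\*−P. Moreover, G′\* is acyclic iff G\* is.

(*c*) Suppose also that G\* is acyclic, that G′ is not empty, and that P contains all classes c with occ(c)≤k. Then m(G′)≤m(G)/(k+1).

**Proof.** (*a*) The closed equivalences of the new graph correspond to the closed equivalences of G that contain the identified pairs. The least of these is ≡.

(*b*) The vertices identified during the removal are equivalent, and they lie outside P by 2). By (*a*) we may assume that they have already been identified. Then each vertex of P has at most one outgoing edge with each label, and no edge enters P from outside. So equality on P, together with the relation ≡ of G′ outside P, is a closed equivalence on G. Conversely, the relation ≡ of G restricts to a closed equivalence on G′. Hence the two equivalences agree. By 1), no cycle of G\* meets P.

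(*c*) Let d be a source of G\*−P. At least k+1 paths lead from sources of G\* to d, and all their vertices except d lie in P. So every path from d to a class c extends in at least k+1 ways to a path from a source of G\*. An extension determines the original path, which is its part outside P. ∎

### 2.3 Machines

Our PRAMs have polynomially many processors and memory cells, words of logarithmic length, and the usual logspace computable instructions. *Work* is the total number of operations. A *CREW-PRAM* allows concurrent reading but no concurrent writing. In an *owner-write* PRAM (*CROW-PRAM*), each cell can be written only by one fixed processor, which is logspace computable from the address. CROW(T) is the class of languages accepted by such machines in time O(T). The union of the classes CROW(logᵏ n) is NC.

LogDCFL is the class of languages logspace reducible to a deterministic context-free language. By a *pushdown machine* we mean a deterministic polynomial time machine with a logarithmic work tape and an additional stack. We use two results.

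**(A)** ([17],[7]) The languages accepted by pushdown machines form the class LogDCFL, and LogDCFL=CROW(log n).

Hence a CROW-PRAM computes a polynomially long output in time O(log n) if a pushdown machine can find each of its bits. It runs one copy of the recognizer per bit.

**(B)** (Reingold [15]) Undirected connectivity is in logspace. Moreover, from k and d in unary one can compute in logspace a *universal exploration sequence* σ₁,σ₂,…,σ_L with the following property. Take any connected d-regular undirected graph on k vertices, with loops and multiple edges allowed, and number the d ports at each vertex. Consider a walk which in step r, having entered a vertex through port j, leaves through port j+σ_r modulo d. From any start, this walk visits every vertex.

## 3 Infimum of partitions

We recall the notions of [12]. A *term partition* Π on C has a domain dom(Π) of positions of C. No element of the domain is a proper prefix of another, and every variable position has a prefix in the domain. The domain is divided into *blocks*, each consisting of occurrences of one term. Replacing each block by a new variable gives a generalization C(Π). By [12], this is an order isomorphism between the partitions on C and the generalizations of C up to renaming.

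**Definition.** Let Π and Ω be partitions on C. A position is *kept* by Π if it has no prefix in dom(Π), so that C(Π) has a function symbol there. *Link* the positions pr and qr whenever p and q lie in one block of Π or of Ω, and r is a position of C[p]. A connected component of the links is *rigid* if it contains a position kept by Π or by Ω.

**Theorem 1.** Let dom(Σ) consist of the prefix-minimal positions among those in non-rigid components. Put two of them in one block iff they lie in one component. Then Σ is the infimum of Π and Ω, and C(Σ) is a most general common instance of C(Π) and C(Ω). If C is given as a string, Σ can be computed in logspace.

**Proof.** Linked positions carry the same term of C, and their i-th children are again linked. In particular, rigid components contain no variable positions. So Σ is a term partition.

Define t_p by induction on the size of C[p]. If the component K of p is not rigid, t_p is a new variable z_K. Otherwise t_p=f(t_{p1},…,t_{pk}), where f is the symbol of C at p. By induction, t_p depends only on the component of p. We have t_ε=C(Σ). This term agrees with C at all positions kept by Π, and it has equal subterms at the positions of any block of Π. So it is an instance of C(Π), and likewise of C(Ω).

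Let E be any common instance. If p and q lie in one block, then E[p]=E[q]. Hence, if a component K contains a position of E, all its positions are positions of E and carry the same term E_K. If K is rigid, E_K begins with the symbol that C has at these positions. Put z_Kσ=E_K for the non-rigid K of this kind. Induction gives t_pσ=E[p] for all common positions p of C and E. Thus C(Σ)σ=E.

The links can be listed in logspace, and their components are found by (B). ∎

**Example.** In the example of the introduction, the block of u links <1,1> with <2,1> and <1,2> with <2,2>. The blocks of y and z link <1,2> with <2,1> and <2,2> with <3>. These five positions form the only block of Σ.

## 4 The parallel time of unification

### 4.1 Occurrences on a stack

If no common instance is given, we describe an occurrence by a vertex and a position below it. This position need not exist in the input.

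**Definition.** The *position graph* of G is the undirected graph on all pairs (u,α), where u is a vertex of G and α is a word of labels. For every edge (u,i,v) of G and every α, it has an edge between (u,iα) and (v,α).

Part (*b*) of the next lemma is a form of the known description of ≡ by well-bracketed paths [3]. Part (*a*) will bound the size of the components.

**Lemma 2.** (*a*) If (u,α) is connected to (v,ε), then α labels a path from [u] to [v] in G\*.

(*b*) The pairs (u,ε) and (v,ε) are connected iff u≡v.

**Proof.** Assign to (u,α) the end of the path of G\* that starts in [u] and has labels α, or the value "undefined" if there is no such path. Adjacent pairs receive the same value. This proves (*a*) and one direction of (*b*).

For the other direction it suffices to show that being connected is a closed equivalence. Let (u,ε) be connected to (u′,ε), and let (u,i,v) and (u′,i,v′) be edges. Append i on the right of every word along the connecting walk. This connects (u,i) to (u′,i), and these pairs are adjacent to (v,ε) and (v′,ε). ∎

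Small components give short derivations of u≡v, and derivations of polynomial size lead to NC by the method of [19]. Exploration sequences and repeated removal give a bound that is sharp for every N.

**Theorem 2.** A CROW-PRAM with n^{O(1)} processors can unify s and t so that the time is O(log n + log N) whenever the mgi exists and has size N. If a bound N≤2ⁿ is given in binary, it can decide in time O(log n + log N) whether s and t are unifiable within N.

**Construction.** Start with G=G(s,t), and keep n fixed. Repeat the following round until G is empty.

(1) For every vertex v and every k≤n³, walk in the position graph from (v,ε), following the exploration sequence for k vertices and degree 2n. Mark the pair u, v if (u,ε) is visited.

(2) Identify the vertices connected by marked pairs. Call the result H.

(3) Let P be the set of vertices x of H such that at most n² paths of H end in x, and each edge on these paths is the only edge with its tail and label. Here paths may start anywhere and may repeat vertices.

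(4) If P is empty, report failure. Otherwise remove P from H, and let G be the result.

We record the current image of every input vertex. At the end, we test whether some class contains two different function symbols.

**Proof.** *Cost of a round.* At each pair (u,α) provide two ports for every edge of G. One is for following the edge and deleting its label from the front of α. The other is for the reverse move. Ports that do not apply are loops, and further loops bring the degree to 2n. A pushdown machine keeps u and the port on its work tape and α on its stack, with the first letter on top. So it can perform each walk of (1).

For (3), a pushdown machine enumerates the paths ending in x by a backward depth-first search. It keeps the current path on the stack and stops after n²+1 paths. Steps (2) and (4) are in logspace by (B). By (A), a round takes time O(log n).

*Correctness.* Marked pairs are equivalent by lemma 2, so H\*=G\*. The set P is removable by its definition.

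Call a class c *light* if at most n² paths of G\* end in c. Predecessors of light classes are light. If v lies in a light class, the component of (v,ε) has at most n³ elements, by lemma 2(*a*) and because a class has at most n vertices. One of the walks in (1) visits this whole component. By lemma 2(*b*), every light class is therefore a single vertex of H.

It follows that the paths of H ending in a light class correspond one to one with those of G\*. If (y,i,z) lies on such a path and (y,i,z′) is also an edge of H, then z′≡z, and so z′=z. Hence P contains all light classes.

Sources are light. So if P is empty, G\* has no source and thus has a cycle. By lemma 1(*b*), the report of failure is then correct. If G becomes empty, the same lemma shows that the original quotient is acyclic and that its classes are exactly the removed vertices. The final test then decides unifiability.

*Number of rounds.* Let the mgi have size N. Every path of G\* is a suffix of a path from a source, and such a path has at most n suffixes. So every class with occ(c)≤n is light. By lemma 1(*c*), each round except the last divides m(G) by more than n. There are thus at most 1+log N/log n rounds, and the total time is O(log n + log N).

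*A given bound.* Reject if the algorithm fails or has not finished after 1+log N/log n rounds. Otherwise compute the values of occ in the original quotient, one round at a time. Edges lead only to classes of the same or a later round. For a class c of round j we therefore have

$$\mathrm{occ}(c)=\sum_d \pi(d,c)\Bigl(\delta_d+\sum_{(b,i,d)}\mathrm{occ}(b)\Bigr).$$

Here d ranges over the classes of round j, and (b,i,d) ranges over the edges from earlier rounds. The number δ_d is 1 for the root class and 0 otherwise. The number π(d,c)≤n² counts the paths from d to c, and is found by the search of (3). All numbers have O(n) bits, and their sums and products are logspace computable. So this costs time O(log n) per round. Finally compare the sum of all occ(c) with N. ∎

### 4.2 Parallel computations as unification problems

For the converse we must simulate T steps of a PRAM while the occurrence counts grow by only a constant factor per step. The obstacle is indirect addressing. Selecting one of polynomially many cells by a Boolean circuit has logarithmic depth, which would cost a polynomial factor per step. We use instead the recursive evaluation of a CROW-PRAM from [7], and make it reversible by Bennett's device of computing and uncomputing [2]. Each step then becomes a sequence of four permutations.

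**Theorem 3.** Let T(ℓ)=Ω(log ℓ) be polynomially bounded and logspace computable from 1^ℓ, and let L∈CROW(T). From a word y of length ℓ one can compute in logspace two atoms such that:

1) if y∉L, they are not unifiable;
2) if y∈L, they are unifiable within 2^{O(T(ℓ))}.

The atoms are written as strings and have no common variable. They use one binary function symbol and two constants.

**Proof.** *A normal form.* Regard every processor and every memory cell, local or global, as an agent. The state of an agent consists of its name, a phase number and a constant number of words. A PRAM step is simulated in a constant number of phases. A processor reads by looking at the state of a cell. It writes by putting a request into its own state, after which every cell looks at the state of its owner. So in each phase every agent looks at one agent, determined by its own state.

Code names and states in W={0,1}^w, with w=O(log ℓ). Let x_j(p) be the state of agent p after j phases. Then

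$$x_{j+1}(p)=h\bigl(x_j(p),\,x_j(g(x_j(p)))\bigr),$$

where x₀, g and h are logspace computable from y. They are extended arbitrarily to unused codes. There are a number τ=O(T(ℓ)) with τ≥1, an agent p₀ and a logspace decidable set Acc⊆W such that y∈L iff x_τ(p₀)∈Acc. We write ⊕ for bitwise addition and 0 for the zero word.

*Variables.* Level 0 has variables X₀(p,r) and Y₀(p,r), for p,r∈W. Each level j=1,…,τ has variables $z_j^e(p,r,a,b)$, for e=0,…,4 and p,r,a,b∈W. We abbreviate

$$X_j(p,r)=z_j^0(p,r,0,0),\qquad Y_j(p,r)=z_j^4(p,r,0,0).$$

A *call* κ of level j≥1 has an address q(κ)∈W and two families of variables κ⁻(v) and κ⁺(v) of level j, indexed by v∈W. There is one call for each row of the table and each value of its parameters. The index j is omitted.

| type | parameters | q(κ) | κ⁻(v) | κ⁺(v) |
|---|---|---|---|---|
| 1 | p, r, b | p | z⁰(p,r,v,b) | z¹(p,r,v,b) |
| 2 | p, r, a | g(a) | z¹(p,r,a,v) | z²(p,r⊕h(a,v),a,v) |
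| 3 | p, r, a | g(a) | z²(p,r,a,v) | z³(p,r,a,v) |
| 4 | p, r, b | p | z³(p,r,v,b) | z⁴(p,r,v,b) |

*Equations.* Write ⟨u₁,…,u_d⟩ for f(u₁,f(u₂,…,f(u_{d−1},u_d)…)), and let ⊤ and ⊥ be the constants. We take the following equations.

(i) X₀(p,r)=Y₀(p,r⊕x₀(p)), for all p and r.

(ii) For j<τ and q,v∈W, let κ₁,…,κ_d be the calls of level j+1 with address q, in lexicographic order. Then

$$X_j(q,v)=\langle\kappa_1^-(v),\dots,\kappa_d^-(v)\rangle,\qquad Y_j(q,v)=\langle\kappa_1^+(v),\dots,\kappa_d^+(v)\rangle.$$

(iii) X_τ(p₀,0)=⊤, and Y_τ(p₀,v)=⊥ for all v∉Acc.

If these equations are l₁=r₁,…,l_K=r_K, the atoms are P(⟨l₁,…,l_K⟩,⟨r₁,…,r_K⟩) and P(u,u), with u a new variable. They can be printed in logspace. They are unifiable iff the equations have a solution.

*Chains.* For the analysis, link κ⁻(v) with κ⁺(v⊕x_j(q(κ))), for every call κ of level j+1 and every v. The links of type e form a bijection between the variables z^{e−1} and the variables z^e of that level. So the level falls into *chains*, each with five variables and four links.

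Put a=x_j(p), b=x_j(g(a)) and r′=r⊕h(a,b)=r⊕x_{j+1}(p). The chain beginning in X_{j+1}(p,r) is

$$z^0(p,r,0,0),\quad z^1(p,r,a,0),\quad z^2(p,r',a,b),\quad z^3(p,r',a,0),\quad z^4(p,r',0,0).$$

At level 0, take the pairs in (i) as chains. Thus at every level j the chain of X_j(p,r) ends in Y_j(p,r⊕x_j(p)). Call these the *main chains*. Every X and every Y lies on exactly one of them.

*Proof of 1).* Every solution is constant on chains. At level 0 this is (i). If it holds at level j, then X_j(q,v) and Y_j(q,v⊕x_j(q)) have equal values. Comparing their right sides in (ii) gives equality along all links of level j+1. If y∉L, the chain of X_τ(p₀,0) ends in some Y_τ(p₀,v) with v∉Acc. So (iii) has no solution.

*Proof of 2).* Let y∈L. We define a substitution σ, constant on chains, for j=τ down to 0. The chain of X_τ(p₀,0) gets ⊤, and the other chains of level τ get ⊥. For j<τ, the main chain of X_j(q,v) gets ⟨κ₁⁻(v)σ,…,κ_d⁻(v)σ⟩, and the other chains get ⊥. Then (i), (iii) and the equations for X in (ii) hold. The equation for Y_j(q,v⊕x_j(q)) holds because σ is constant along the links of level j+1.

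Let S_j be the sum of the sizes of the values of the chains of level j. Each level has at most M=|W|⁴ chains, so S_τ≤M. The size of ⟨u₁,…,u_d⟩ is at most twice the sum of the sizes of its entries. The entries used at level j correspond one to one with the pairs (κ,v), that is, with the links of level j+1. Each chain has four links. Hence

$$S_j\le M+8S_{j+1},$$

and S_j≤9^τM for all j. The resulting common instance has size at most 1+4K·9^τM. Since K and M are polynomial in ℓ, this is 2^{O(T(ℓ))}. ∎

**Corollary 1.** The following hold under logspace reductions.

(*a*) Given s, t and N in unary, deciding whether s and t are unifiable within N is LogDCFL-complete.

(*b*) For every integer k≥1, unifiability within $2^{\lceil\log n\rceil^k}$ is complete for CROW(logᵏ n). So a language is in NC iff it reduces to one of these problems.

**Proof.** Membership follows from theorem 2 and (A), after replacing the bound by 2ⁿ if it is larger. Hardness in (*a*) is theorem 3 with T=⌈log ℓ⌉.

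For (*b*), theorem 3 gives s, t and a bound $N\le 2^{c(\log\ell)^k}$, with c≥1 an integer. Replace s and t by the strings f(s,u) and f(t,u), where u is a ground term of polynomial size U≥ℓ^c. The mgi grows by U+1. The new input size n is at least 2(U+1), so

$$2^{\lceil\log n\rceil^k}\ \ge\ 2\cdot 2^{(\log(U+1))^k}\ \ge\ N+U+1.\qquad∎$$

The next corollary shows what a polynomial improvement of the dependence on log N would mean.

**Corollary 2.** Suppose that for some η with 0<η<1 a CROW-PRAM unifies terms, and takes time (1+log N)^{1−η}(log n)^{O(1)} on unifiable inputs. Then P⊆CROW(n^δ) for every δ>0.

**Proof.** We may take η rational. Let L∈CROW(ℓ^a), with a>0 rational. Apply theorem 3, run the supposed algorithm, and reject if it exceeds the time allowed for the bound in 2). This puts L in CROW(ℓ^{a(1−η/2)}). Every language in P lies in some CROW(ℓ^a), and finitely many repetitions bring the exponent below δ. ∎

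## 5 Unification with nearly linear work

Theorem 2 uses a large polynomial number of processors. Even a linear cost per round would not suffice for nearly linear work, since log N can be of order n. We need rounds whose cost is proportional, up to polylogarithmic factors, to what they delete.

In this section the machine is a deterministic CREW-PRAM. We write Õ(k) for k(log n)^{O(1)}. An operation on k items is *fast* if it takes time Õ(1) and work Õ(k). Sorting, prefix sums, pointer jumping and finding connected components are fast [8]. We use sorting to collect equal items, and prefix sums to allot processors.

We may assume that all arities are at most two. For k>2, replace f(t₁,…,t_k) by f₁(t₁,f₂(t₂,…,f_{k−1}(t_{k−1},t_k)…)), with new symbols f_i. This commutes with unification, and changes n and N by constant factors.

### 5.1 Forests

The following lemma is a simple deterministic version of the batch operations on sequences in [18].

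**Lemma 3.** Let O(n) items with weights −1, 0 or 1 be arranged in disjoint lists. They can be stored so that the following hold.

1) One processor can find in time O(log n) the list and the rank of an item, the length of a list, and the item of a given rank. In the same time it can find the sum of the weights up to an item, and the last earlier item at which this sum is at most a given number.
2) Changing k successor pointers is fast, provided that the result is again a family of lists.

**Proof.** Keep each list in the leaves of a 2-3 tree with parent pointers. Each tree node stores its number of leaves, their total weight and their least prefix sum. The queries are ordinary searches.

For 2), cut the lists after the items whose successors change. The lists involved fall into O(k) pieces, which are found by sorting ranks. Pointer jumping on the pieces gives their new order. Each piece is the leaf set of O(log n) disjoint subtrees. Concatenate these subtrees in pairs, in O(log n) stages. One concatenation takes sequential time O(log n) and touches only its two trees. ∎

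In our forests every node v has at most one child v1 and at most one child v2. We write vα for the descendant of v along the word α. Each tree is stored as the list

tour(v) = v⁰ tour(v1) v¹ tour(v2) v²,

where v is its root and missing children contribute nothing. The items v⁰, v¹, v² have weights 1, 0, −1. Cutting or adding an edge changes two successor pointers, so doing this for k edges is fast.

The first item of a list gives the root. The sum up to v⁰ is the depth of v plus one. The tour of the ancestor of v at depth d≥1 starts just after the last item before v⁰ at which the sum is at most d. So roots, depths and ancestors are found in time O(log n).

**Definition.** The *overlap* of nodes u and v is the set of pairs (uα,vα), for all words α such that both nodes exist.

**Lemma 4.** The overlaps of any given pairs of nodes can be listed in time Õ(1) and work Õ(k), where k is their total size. The same bounds hold for the following task. Given a test on nodes that takes time O(log n), and some nodes u that pass it, list all uα such that every node on the path from u to uα passes.

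**Proof.** The *spine* of u is the path from u to the node that owns the middle item of tour(u). Its length and its j-th node can be found in time O(log n). If a descendant x of u is not on the spine, then tour(x) misses the middle item. So the subtree of x has at most half as many nodes as the subtree of u.

Given u and v, find the longest common prefix β of the label words of their spines. Compare prefixes of length 1, 2, 4, … until a difference or an end appears. This takes time Õ(1) and work Õ(|β|+1). Output (uα,vα) for all prefixes α of β. Then proceed recursively with all existing pairs (uαi,vαi) such that α is a prefix of β and αi is not.

In each such pair at least one node is off its spine, since otherwise αi would be a common prefix. So the product of the two subtree sizes is at least halved, and the recursion has depth O(log n). All calls of the same depth run together. Each call outputs |β|+1 pairs, and each pair of the overlap is output once. This gives the bounds.

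For the second task take u=v, end β just before the first node of the spine that fails, and recurse only on children that pass. These children are off the spine. ∎

### 5.2 Melding trees

A *state* is a forest F together with a partition of its nodes into *groups*. It represents the graph G obtained from F by identifying the nodes of each group. The groups are also stored as lists, by lemma 3. Uniting k pairs of groups is fast: find the connected components of the pairs, and concatenate. Deleting k nodes from their groups is fast too.

A *request* r→v consists of a root r and another node v of its group, called the *target*. Consider requests with distinct roots, such that no target lies in the tree of any of these roots. A *meld step* executes them simultaneously, as follows.

(1) List the overlap of r and v for every request r→v.

(2) For every listed pair (x,y), unite the groups of x and y, delete x, and leave a forwarding pointer from x to y. If xi exists and yi does not, cut off xi. We say that xi *claims the place* (y,i).

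(3) For every claimed place, unite the groups of its claimants and attach one of them there. The other claimants remain roots.

**Lemma 5.** A meld step does not change G\*. If it deletes D nodes, it takes time Õ(1) and work Õ(D).

**Proof.** Since r and v lie in one group, induction on α gives rα≡vα. Claimants of the same place (y,i) are i-th children of nodes equivalent to y, so they are equivalent. Thus only equivalent groups are united. After the unions, each lost edge (x,i,xi) represents the same edge of G as the edge from y to its present i-th child. Each added edge arises in this way. So lemma 1(*a*) applies.

The overlaps have D pairs in total, and there are at most 2D claimants. The bounds follow from lemmas 3 and 4. ∎

The claimants that remain roots are dealt with by a *tournament*. Let x₁,…,x_k be the claimants of a place, with x₁ attached. Execute the requests x₂→x₁, x₄→x₃, … in one meld step, for all places together. Repeat with x₁,x₃,…, until only x₁ is left. This takes O(log n) steps.

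The targets in a tournament step have pairwise disjoint subtrees, because they are separate roots or were attached at different empty places. So no place is claimed twice, and no further roots arise. After a meld step and its tournament, every node of the tree of r has been moved into the tree of v, or forwarded to a node of that tree.

### 5.3 The algorithm

**Theorem 4.** A deterministic CREW-PRAM can unify s and t with work n(log n)^{O(1)} on every input. If the mgi exists and has size N, the time is (1+log N)(log n)^{O(1)}. The algorithm does not need to know N.

**Construction.** For every vertex v of G(s,t) take a root v°, in a new group. For every edge (u,i,v) give u° a new leaf as its i-th child, and put this leaf in the group of v°. This state has O(n) nodes and represents G(s,t). Repeat the following round until F is empty.

(1) In each group that contains a root, choose a target, which is a non-root if possible. Every root of the group other than the target issues a request to it. Draw an arrow from the tree of each requesting root to the tree of its target. If the arrows contain a cycle or a loop, report failure.

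(2) Otherwise the arrows form a forest, whose vertices are trees of F. While requests remain, do the following. Execute the requests of all trees at odd depth in the arrow forest, by one meld step and its tournament. Update the targets of the other requests along the forwarding pointers.

(3) Call a node *free* if it and each of its ancestors is alone in its group. List the free nodes by lemma 4, and delete them. Their remaining children are the roots for the next round.

At the end, follow the forwarding pointers from every v° to a node that was deleted as free. Test whether two different function symbols arrive at the same node.

**Proof.** *Step (1).* A target that is a root issues no request. So the targets on a cycle of arrows are non-roots. The tree paths from the roots to these targets then form a cycle in G, and hence in G\*. The report of failure is therefore correct.

*Step (2).* Trees at odd depth have their targets in trees at even depth, so the meld step is allowed. Afterwards a tree that had depth 2d has depth d. The loop ends after O(log n) iterations, and G\* is unchanged by lemma 5.

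We claim that every root is now alone in its group. All requesting roots have been deleted, and all claimants have been attached or deleted. So a remaining root is the target chosen in a group that consisted of roots only. The nodes of such a group never become non-roots, because only former children are attached. A meld step unites a group with a different one only if it contains a non-root at the start of that step. So this group has gained no nodes, and it has lost all except the target. This proves the claim.

*Step (3).* A free node is a vertex of G by itself. Its only incoming edge, if it has one, comes from its free parent. It has at most one outgoing edge with each label. So the free nodes form a removable set, and their removal needs no identifications. By lemma 1(*b*), each of them is a class, and the remaining state represents a graph whose quotient is the rest of G\*.

If F becomes empty, the original quotient is thus acyclic, and the forwarding pointers give its classes. By the criterion of section 2.1, the final test decides unifiability, and the classes give the required dags.

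*Number of rounds.* Let the mgi have size N, and consider the state after step (2). The roots are free, so they are distinct sources of G\*. A node of F is determined by its root and the word leading to it. Hence different nodes give different paths from sources of G\*, and a class c contains at most occ(c) nodes.

Suppose that occ(c)=1. Then every class on the path to c also has occ equal to 1. So the node in c and each of its ancestors is alone in its class, and hence in its group. This node is therefore free. By lemma 1(*c*) with k=1, each round except the last at least halves m(G). There are at most 1+log N rounds.

*Cost.* Let a round begin with k roots and delete D nodes. To choose a target in a group with j roots, it suffices to inspect at most j+1 of its nodes. So step (1) takes work Õ(k), with pointer jumping for the cycle test. Step (2) consists of O(log² n) meld steps. Computing depths and updating targets costs Õ(k) for each of them. The meld steps, the tournaments and step (3) together cost Õ(D), by lemmas 3, 4 and 5. The whole round takes time Õ(1).

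Every root present at the start of a completed round is deleted in that round, either by its request or as a free node. So k≤D. No nodes are created after the start, and hence all completed rounds together take work Õ(n). The initialization, a possible failing round, and the final pointer jumping and test each take time Õ(1) and work Õ(n). ∎

## 6 Application

In absorption [11], the candidates for the missing parent clause are partitions on C∨~C₁θ₁, as explained in [12]. For a fixed θ₁, theorem 1 adds the infimum to the constructions of [12], at the cost of logarithmic space. Candidates that come from different substitutions or different examples need not have a known common instance. Deciding whether two clauses have one within a length given in unary is LogDCFL-complete by corollary 1, whereas without a limit it is P-complete [5]. Whenever their infimum has polynomial or quasi-polynomial size, theorem 4 finds it in polylogarithmic time with nearly linear work. No restriction on depth, arity or repeated variables is needed.

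The same applies to other problems solved by unification. For example, simple type inference is P-complete [10]. The principal typing of a λ-term of size n is the most general solution of O(n) equations of constant size, each of which becomes the type of a subterm when solved [21]. If the λ-term is typable and these types have size at most S, then N=O(nS). So theorem 4 computes the principal typing with work Õ(n) in time Õ(1+log S).
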